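\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Weak Convergence for the\\ Rank-Score Debiased Quantile Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-score debiased estimator of Giessing and Wang permits inference on heterogeneous quantile treatment effects with high-dimensional covariates. Their main theorem asserts that its scaled error, as a process in the quantile level, has a centered Gaussian limit. We give a short, self-contained proof whose central step is Bernstein's inequality and a union bound, applied conditionally on the covariates. The theorem is not correct exactly as printed, and we amend it in two ways. First, it needs a weak form of an eigenvalue condition that appears only in the original supplement. Second, the printed rate conditions yield the Gaussian limit only after an explicit bias is subtracted. The bias vanishes for all bandwidths $h=O(n^{-1/6})$, including the recommended one, and then the printed conclusion holds. For every $h=n^{-\nu}$ with $0<\nu<1/6$ it can diverge. Counterexamples show that neither amendment can be dropped.
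\end{abstract}

\section{Introduction}

\subsection{Motivation}

The effect of a treatment can vary with a person's covariates and with the part of the outcome distribution that one examines. Both kinds of variation are recorded by the heterogeneous quantile treatment effect (HQTE) curve
\[
\alpha(\tau;z)=Q_1(\tau;z)-Q_0(\tau;z).
\]
Here $Q_d(\cdot;z)$ is the conditional quantile function (CQF) of the outcome under treatment $d$ at the covariate value $z\in\R^p$. \citet{GW}, henceforth GW, estimate this curve for large $p$ by adding a weighted sum of rank scores to an $\ell_1$-penalized quantile regression fit. Their uniform confidence bands rest on a functional central limit theorem, stated as their Theorem~1 for the CQF and their Theorem~2 for the HQTE. (We follow the numbering of the arXiv version, which includes the supplement.)

The proof in GW is long. It expands a product of three estimated quantities into seven remainders and bounds these by empirical processes indexed by cones. The supporting material runs to about thirty lemmas and uses Vapnik--Chervonenkis (VC) theory and maximal inequalities for unbounded function classes. In their Section~3.2, GW also sketch a much shorter argument, which linearizes the estimator with the weights held fixed. They set it aside because its remainder cannot be controlled uniformly over all weight vectors. We make that argument rigorous by showing that, up to rounding, only few weight vectors can occur.

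\subsection{Contribution and outline of the paper}

The estimator and its tuning are those of GW, without sample splitting or added constraints (Section~\ref{sec:method}). This paper contributes the following.

\begin{itemize}
\item \emph{A short proof:} The limit theorem follows from five lemmas, all proved here, including the one on the pilot estimator. No result of GW is used. Apart from the central limit theorem, the probabilistic tools are the inequalities of Hoeffding and Bernstein, symmetrization and contraction, and Kolmogorov's moment criterion (Sections~\ref{sec:notation}--\ref{sec:proofs-tech}).

\item \emph{A corrected statement:} Under the rate conditions of GW, the process has the Gaussian limit they describe once an explicit bias is removed. We bound the bias, and show that it vanishes with no further rate condition when $h=O(n^{-1/6})$. We assume a weaker form of the bounded-eigenvalue condition from their supplement (Sections~\ref{sec:conditions} and~\ref{sec:results}).

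\item \emph{Counterexamples:} The statement printed in GW cannot be proved, because it fails in two Gaussian linear models. In the first, our bound on the bias is attained. In the second, the eigenvalue condition is violated and the limiting variance is half the asserted one (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Prior and related work}

We know of no other proof of the theorem of GW. Related limit theorems concern different estimators. \citet{BCK} use density-weighted orthogonal scores for individual coefficients, and \citet{BK} debias the quantile regression process under homoscedasticity. The closest later work is that of \citet{SX}, who obtain a Gaussian process limit for general $z$. They build a uniform bound on the weights into their program and take the rate and sparsity of the pilot as a condition. Here these three properties are proved. \citet{JHS} obtain tests that are uniform in $\tau$ under a minimum signal condition.

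Our argument departs from that of GW at three points.

First, GW pass to the dual program and control the dual solution, the densities and the pilot as separate random parameters. We use their dual representation only to bound the size of the weights and their distance from the ideal weights. The dependence of the weights on the responses is handled by the stability of a projection onto a fixed convex set.

Second, we condition on the covariates. For weights that do not depend on the responses this is standard \citep{JM,AIW,HW21}. \citet{HW18} allow weights that depend on a pilot by splitting the sample. We round the pilot to a lattice instead, a device that goes back to Le Cam \citep[see][Section~5.7]{vdV}.

Third, we bound the sparsity of the pilot without VC theory. Like \citet{BC} and GW, we start from the optimality conditions. We then use a bound on submatrices of the design, of the kind studied by \citet{ALLPT} and used in robust regression by \citet{Thompson}. This loses a factor $\log n$, which the rate conditions absorb.

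Several smaller steps are borrowed. Localizing a convex loss in an $\ell_1$-ball follows \citet{vdG}. The basic inequality for the dual is the usual one for the Lasso \citep{BRT}. Splitting a vector into sorted blocks is from \citet{CRT}, and our lower bound for the empirical norm is a variant of the small-ball method of \citet{Mendelson}.

\section{Causal framework and methodology}\label{sec:method}

\subsection{Framework}

We observe $n$ independent copies $(Y_i,D_i,X_i)$ of $(Y,D,X)$, where $D\in\{0,1\}$, $X\in\R^p$, and $Y=DY_1+(1-D)Y_0$ for potential outcomes $Y_0,Y_1$. The law of the data, the dimension $p$, the vector $z$ and a bandwidth $h>0$ may depend on $n$. A compact set $\T\subset(0,1)$ and a constant $K\ge1$ are fixed. We put $\T_h=\T+[-h,h]$ and $L=\log(np)$. Every condition is imposed for both values of $d$.

\begin{condition}[Unconfoundedness]\label{c:first}
Given $X$, the treatment $D$ is independent of $(Y_0,Y_1)$.
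\end{condition}

\begin{condition}[Sparse linear quantile function]\label{c:linear}
For $\tau\in\T_h$ we have $Q_d(\tau;x)=x'\theta_d(\tau)$ with $\|\theta_d(\tau)\|_0\le s_\theta$, where $s_\theta\ge1$. The map $\theta_d$ is $K$-Lipschitz on $\T_h$ in the Euclidean norm.
\end{condition}

\subsection{The rank-score debiased estimator}

Let $\rho_\tau(y)=y(\tau-\one\{y\le0\})$. The procedure of GW treats each group $d$ separately.

\textbf{Step 1.} Take any minimizer
\begin{equation}\label{eq:pilot}
\hat\theta_d(\tau)\in\arg\min_\theta\Big\{\sum_{i:D_i=d}\rho_\tau(Y_i-X_i'\theta)+\lambda_d\|\theta\|_1\Big\},
\end{equation}
and set $\hat f_i(\tau)=2h/X_i'\{\hat\theta_d(\tau+h)-\hat\theta_d(\tau-h)\}$ when $D_i=d$.

\textbf{Step 2.} Let $\widehat w(\tau)$ minimize $\sum_{i:D_i=d}w_i^2/\hat f_i^2(\tau)$ subject to $\|z-n^{-1/2}\sum_{i:D_i=d}w_iX_i\|_\infty\le\gamma_d/n$.

\textbf{Step 3.} Put $\widehat\alpha=\widehat Q_1-\widehat Q_0$, where
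\[
\widehat Q_d(\tau;z)=z'\hat\theta_d(\tau)+\frac1{\sqrt n}\sum_{i:D_i=d}\frac{\widehat w_i(\tau)}{\hat f_i(\tau)}\big(\tau-\one\{Y_i\le X_i'\hat\theta_d(\tau)\}\big).
\]
We will see that these steps are well defined with probability tending to one.

\subsection{The idea of the proof}

The feasible set in Step~2 involves neither the responses nor $\tau$. These enter only through the norm being minimized, and that norm is determined by the vector $\hat\theta_d(\tau+h)-\hat\theta_d(\tau-h)$. Given the covariates and treatments, the weights are therefore a Lipschitz function of one sparse vector. After rounding, this vector and $\hat\theta_d(\tau)$ take at most $\exp\{O(s_\theta L\log n)\}$ values. A union bound over those values lets us treat the weights and the pilot as fixed. The estimator is then a sum of independent Bernoulli variables with fixed coefficients.

\section{Theoretical analysis}

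\subsection{Regularity conditions}\label{sec:conditions}

Let $f_d(\tau;x)$ be the density of $Y_d$ given $X=x$, evaluated at $Q_d(\tau;x)$, and let
\[
A_d(\tau)=\E\big[f_d^2(\tau;X)XX'\one\{D=d\}\big],\qquad v_d(\tau)=A_d(\tau)^{-1}z.
\]
The dual vector of GW is $-2v_d(\tau)$. Below, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms.

\begin{condition}[Sub-Gaussian predictors]\label{c:subg}
For every $u\in\R^p$, $\|X'u\|_{\psi_2}\le K\|X'u\|_{L^2}$. If $\|u\|_0\le\lceil n/L\rceil$, then $\|X'u\|_{L^2}\le K\|u\|_2$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
For almost every value $x$ of $X$, the density of $Y_d$ given $X=x$ is at most $K$ and is $K$-Lipschitz. For $\tau\in\T_h$, $f_d(\tau;x)\ge1/K$ and $|\partial_\tau^3Q_d(\tau;x)|\le K$.
\end{condition}

\begin{condition}[Identifiability]\label{c:ident}
For $\tau\in\T$, the smallest eigenvalue of $A_d(\tau)$ is at least $1/K$.
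\end{condition}

\begin{condition}[Sparse approximation of the dual vector]\label{c:dual}
There are $s_v\ge1$ and $\epsilon\ge0$ such that every $\tau\in\T$ admits a vector $\tilde v_d(\tau)$ with
\[
\|\tilde v_d(\tau)\|_0\le s_v,\qquad \|X'\{v_d(\tau)-\tilde v_d(\tau)\}\|_{L^2}\le K\epsilon\|z\|_2 .
\]
\end{condition}

Conditions~\ref{c:first}--\ref{c:ident} follow from Conditions~1--7 and~10 of GW, read as their proofs read them. That is, the constants do not depend on $n$, and the conditions also hold at the levels within $h$ of $\T$, where Step~1 uses them. GW bound sparse eigenvalues of order $n_d/\log(n_dp)$, with $n_d$ the size of group $d$. Their conditions keep $\mathbb P(D=d)$ away from zero, by the Cauchy--Schwarz inequality applied to a diagonal entry of $A_d$. Hence $n_d\asymp n$, and passing to order $\lceil n/L\rceil$ only changes $K$. We do not need their Condition~8.

Condition~\ref{c:dual} is the first amendment. Condition~9 of GW asks instead that $\|v_d-\tilde v_d\|_2\le\epsilon\|v_d\|_2$. This implies Condition~\ref{c:dual} if $\epsilon=0$, or if the largest eigenvalue of $\E XX'$ is bounded. GW assume the latter in Theorem~7 of their supplement, from which they deduce Theorem~1, but omit it from Theorem~1 itself.

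\subsection{Weak convergence results}\label{sec:results}

Put $s=s_\theta+s_v$ and $r=s_\theta L/(h\sqrt n)+h^2$. The rate and tuning conditions of GW are
\begin{gather}
(sL\log n)^3=o(nh^3),\qquad h^2s_v=o(1),\qquad \epsilon^2\lesssim\frac{sL}{h\sqrt n}+h^2,\qquad \|z\|_2\lesssim1,\label{eq:rates}\\
C_\lambda\sqrt{nL}\le\lambda_d\lesssim\sqrt{nL},\qquad \gamma_d\asymp nr\|z\|_2.\label{eq:tuning}
\end{gather}
As in their supplement, $C_\lambda$ is a sufficiently large constant; ours depends only on $K$. Like GW, we assume that for all $\tau_1,\tau_2\in\T$ the limit
\[
H_d(\tau_1,\tau_2)=\lim_{n\to\infty}(\tau_1\wedge\tau_2-\tau_1\tau_2)\,\E\Big[\one\{D=d\}\prod_{j=1}^2f_d(\tau_j;X)X'v_d(\tau_j)\Big]
\]
exists. Let $\mathbb G_0,\mathbb G_1$ be independent centered Gaussian processes with covariances $H_0,H_1$. Define
\begin{align*}
B_d(\tau)&=\sqrt n\Big(z-\frac1{\sqrt n}\sum_{i:D_i=d}\widehat w_i(\tau)\frac{f_d(\tau;X_i)}{\hat f_i(\tau)}X_i\Big)'\{\hat\theta_d(\tau)-\theta_d(\tau)\},\\
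b_n&=\|z\|_2\sqrt{s_\theta L}\,\min\big\{r\sqrt{s_\theta},\ r\sqrt{s_v}+\epsilon\big\}.
\end{align*}
The bias $B_d$ is the second amendment.

\begin{theorem}[Weak convergence of the CQF process]\label{t:cqf}
Assume Conditions~\ref{c:first}--\ref{c:dual}, \eqref{eq:rates}, \eqref{eq:tuning}, and the existence of $H_d$.
\begin{itemize}
\item[(i)] With probability tending to one, $\sup_{\tau\in\T}|B_d(\tau)|\lesssim b_n$. Jointly in $d\in\{0,1\}$,
\[
\sqrt n\{\widehat Q_d(\cdot;z)-Q_d(\cdot;z)\}-B_d\leadsto\mathbb G_d\quad\text{in }\ell^\infty(\T).
\]
\item[(ii)] If $b_n\to0$, which is automatic when $h=O(n^{-1/6})$, then, jointly in $d$,
\[
\sqrt n\{\widehat Q_d(\cdot;z)-Q_d(\cdot;z)\}\leadsto\mathbb G_d\quad\text{in }\ell^\infty(\T).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Weak convergence of the HQTE process]\label{t:hqte}
In the setting of Theorem~\ref{t:cqf}(ii),
\[
\sqrt n\{\widehat\alpha(\cdot;z)-\alpha(\cdot;z)\}\leadsto\mathbb G_1+\mathbb G_0\quad\text{in }\ell^\infty(\T).
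\]
\end{theorem}

\begin{remark}[Comparison with the argument of GW]
The remainder bound in Theorem~6 of GW contains the product of the rates for the pilot and the dual, written $r_\theta r_v$ there. This product is absent from the simplified bound in their Corollary~3, and \eqref{eq:rates} does not make it $o(n^{-1/2})$. Since $b_n\lesssim\sqrt n\,r_\theta r_v$, our condition $b_n\to0$ holds whenever their unsimplified remainder bound is negligible. Their Theorem~7 has $o(nh^2)$ in place of $o(nh^3)$. Our proof also uses only $o(nh^2)$, except in the clause about $h=O(n^{-1/6})$.
\end{remark}

\subsection{Examples showing that the amendments are needed}\label{sec:examples}

In both examples $\T=\{1/2\}$, $D$ is a fair coin, $\varepsilon\sim N(0,1)$, and $X,D,\varepsilon$ are independent. The first coordinate of $X$ equals one, and the others form a centered Gaussian vector. We write $e_j$ for the $j$th coordinate vector.

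\begin{example}[A bias that does not vanish]\label{ex:bias}
Let $\E XX'=I$, $S=\{1,\dots,s_\theta\}$ and $\one_S=\sum_{j\in S}e_j$, where $s_\theta\to\infty$. Put
\[
Y_d=(2d-1)X'\one_S+\varepsilon,\qquad z=\one_S/\sqrt{s_\theta}.
\]
Then $\theta_d(\tau)=(2d-1)\one_S+\Phi^{-1}(\tau)e_1$ and $v_d(1/2)=4\pi z$. Conditions~\ref{c:first}--\ref{c:dual} hold with an absolute $K$, with $\epsilon=0$, and with any $s_v\ge s_\theta$. Here $b_n=rs_\theta\sqrt L$.
\end{example}

\begin{proposition}\label{p:bias}
In Example~\ref{ex:bias}, assume \eqref{eq:rates} and \eqref{eq:tuning} with a sufficiently large absolute constant $C_\lambda$. There is $c>0$ such that $B_1(1/2)\le-cb_n$ and $B_0(1/2)\ge cb_n$ with probability tending to one. Hence each of the limits in Theorem~\ref{t:cqf}(ii) and Theorem~\ref{t:hqte} holds if and only if $b_n\to0$.
\end{proposition}

For instance, take $p=n$, $h=n^{-\nu}$ with $0<\nu<1/6$, and
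\[
s_\theta=s_v=\big\lceil\min\{h^{-2}L^{-1/4},\ n^{1/3}h/\log^3n\}\big\rceil .
\]
Then \eqref{eq:rates} holds, but $b_n\ge\min\{L^{1/4},n^{1/6}h/\log^6n\}\to\infty$. Thus the exponent $1/6$ in Theorem~\ref{t:cqf} is sharp.

\begin{example}[A weak common factor]\label{ex:factor}
Let $p=\lceil n^{3/2}\rceil$ and $\E XX'=I+\mu\mu'$, where $\mu=e_2+n^{-1/2}\sum_{j\ge3}e_j$. Put $Y_d=\varepsilon$, $z=e_2$ and $h=n^{-1/6}$. The sparse eigenvalues of order $n$ are at most $3$, while $\|\mu\|_2^2\asymp n^{1/2}$ and
\[
v_d(1/2)=4\pi\big\{e_2-\mu/(1+\|\mu\|_2^2)\big\}.
\]
So Condition~9 of GW and \eqref{eq:rates} hold with $s_\theta=s_v=1$ and $\epsilon\asymp n^{-1/4}$, and $H_d(1/2,1/2)=\pi$.
\end{example}

\begin{proposition}\label{p:factor}
In Example~\ref{ex:factor}, under \eqref{eq:tuning}, $\sqrt n\{\widehat Q_d(1/2;z)-Q_d(1/2;z)\}\leadsto N(0,\pi/2)$.
\end{proposition}

Both examples also meet the conditions of GW that we have discarded. Their Condition~8 holds because the density is Lipschitz, the design is Gaussian, and $\|X'u\|_{L^2}\to0$ uniformly over $\|u\|_2\le\sqrt{sL/n}$. As GW note, the sample part of their Condition~7 follows from the population part with probability tending to one.

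\section{Discussion}

The proof separates two issues. The random fluctuation of the estimator is asymptotically Gaussian throughout the range of rates considered by GW. The bias is a product of the shrinkage of the pilot and the imbalance permitted in Step~2, and large bandwidths permit too much imbalance. We have shown that $b_n\to0$ is necessary in general when $s_v\ge s_\theta\to\infty$. We do not claim that it is necessary when $s_v$ is much smaller than $s_\theta$, or when $s_\theta$ is bounded.

\begin{thebibliography}{99}\small

\bibitem[Adamczak et~al.(2012)]{ALLPT}
Adamczak, R., Lata{\l}a, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2012). Chevet type inequality and norms of submatrices. \emph{Studia Math.}, 210:35--56.

\bibitem[Athey et~al.(2018)]{AIW}
Athey, S., Imbens, G.~W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B}, 80:597--623.

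\bibitem[Belloni and Chernozhukov(2011)]{BC}
Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39:82--130.

\bibitem[Belloni et~al.(2019)]{BCK}
Belloni, A., Chernozhukov, V., and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. \emph{J. Amer. Statist. Assoc.}, 114:749--758.

\bibitem[Bickel et~al.(2009)]{BRT}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732.

\bibitem[Billingsley(1968)]{Bill}
Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

\bibitem[Bradic and Kolar(2017)]{BK}
Bradic, J. and Kolar, M. (2017). Uniform inference for high-dimensional quantile regression: linear functionals and regression rank scores. arXiv:1702.06209.

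\bibitem[Cand\`es et~al.(2006)]{CRT}
Cand\`es, E.~J., Romberg, J.~K., and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59:1207--1223.

\bibitem[Giessing and Wang(2023)]{GW}
Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. \emph{J. R. Stat. Soc. B}, 85:1561--1588. arXiv:2102.01753.

\bibitem[Hirshberg and Wager(2018)]{HW18}
Hirshberg, D.~A. and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

\bibitem[Hirshberg and Wager(2021)]{HW21}
Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227.

\bibitem[Jacobson et~al.(2026)]{JHS}
Jacobson, T., Ham, D., and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

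\bibitem[Javanmard and Montanari(2014)]{JM}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Mendelson(2015)]{Mendelson}
Mendelson, S. (2015). Learning without concentration. \emph{J. ACM}, 62(3), Article 21.

\bibitem[Sun and Xia(2025)]{SX}
Sun, J. and Xia, Y. (2025). Minimax rate-optimal inference for individualized quantile treatment effects in high-dimensional models. arXiv:2503.18523.

\bibitem[Thompson(2020)]{Thompson}
Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.

\bibitem[van de Geer(2008)]{vdG}
van de Geer, S.~A. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.}, 36:614--645.

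\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Overview and notation}\label{sec:notation}

Section~\ref{sec:tech} states the five lemmas. Section~\ref{sec:proofs-main} deduces the results of the main text, and Section~\ref{sec:proofs-tech} proves the lemmas. The assumptions of Theorem~\ref{t:cqf} are in force and $n$ is large. Constants implicit in $\lesssim$ depend only on $K$ and on those in \eqref{eq:rates} and \eqref{eq:tuning}. ``With high probability'' (w.h.p.) means on an event whose probability tends to one. The event never depends on $\tau$ or on the choice of minimizer in \eqref{eq:pilot}. Outer probability is used where needed.

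\textbf{Normalization.} We fix $d$ and drop it from the notation. The quantities $\widehat Q$, $Q$, $B$ and $v$ are homogeneous of degree one in $(z,\gamma)$, and $z=0$ is trivial, so we take $\|z\|_2=1$. Only the order of $r$ matters, so we redefine $r=\gamma/n$. Set
\[
\ell=\lambda/n,\qquad \varrho=\sqrt{s_\theta L/n},\qquad \eta=r\sqrt{s_v}+\epsilon,\qquad M=s\sqrt{L/s_\theta},\qquad N=s_\theta L\log n.
\]
By \eqref{eq:rates}, $h\to0$, $r\sqrt{s_v}\to0$ and $\epsilon^2\lesssim rs/s_\theta$. Therefore
\begin{equation}\label{eq:small}
\begin{gathered}
\varrho=o(r),\qquad \eta\to0,\qquad N^3=o(nh^2),\qquad MN=o(\sqrt n),\\
\sqrt L\,(\sqrt{s_v}+\eta^2/r)\lesssim M\le sL=o(n^{1/3}).
\end{gathered}
\end{equation}

\textbf{Averages.} Vectors indexed by $\{i:D_i=d\}$ are multiplied entrywise. We write
\[
P_n\xi=\frac1n\sum_{i:D_i=d}\xi_i,\qquad P\xi=\E[\xi\one\{D=d\}],\qquad \|\xi\|_n^2=P_n\xi^2 .
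\]
For all $u\in\R^p$,
\begin{equation}\label{eq:moments}
P(X'u)^2\ge K^{-3}\|u\|_2^2,\qquad \|X'u\|_{\psi_2}\lesssim\|u\|_2+\sqrt{L/n}\,\|u\|_1 .
\end{equation}
The first bound comes from Conditions~\ref{c:smooth} and~\ref{c:ident}. For the second, sort the coordinates of $u$ by size and cut them into blocks of $k=\lceil n/L\rceil$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$-norm of the preceding block. Now apply Condition~\ref{c:subg} to each block.

\textbf{Ranks.} We call $(X_i,D_i)_{i\le n}$ the \emph{design}. Let $F_i$ be the distribution function of $Y_i$ given $(X_i,D_i)$. By Condition~\ref{c:first}, when $D_i=d$ it is that of $Y_d$ given $X=X_i$. The variables $U_i=F_i(Y_i)$ are i.i.d.\ uniform and independent of the design. Almost surely $U_i$ avoids the countably many levels at which $F_i$ is flat, and then $Y_i\le y$ is equivalent to $U_i\le F_i(y)$ for every $y$. Put
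\[
\varphi_i(t)=t-\one\{U_i\le t\},\qquad\text{so that}\qquad \E\{\varphi_i(t_1)-\varphi_i(t_2)\}^2\le|t_1-t_2|\quad(t_1,t_2\in[0,1]).
\]

\textbf{Densities.} Write $f_i(\tau)=f_d(\tau;X_i)$ and $\beta(\tau)=\{\theta(\tau+h)-\theta(\tau-h)\}/(2h)$, and define $\hat\beta$ from $\hat\theta$ in the same way. Let
\[
\hat g_i(\tau)=X_i'\hat\beta(\tau)=\frac1{\hat f_i(\tau)},\qquad
\bar g_i(\tau)=X_i'\beta(\tau)=\frac1{2h}\int_{-h}^h\frac{dt}{f_i(\tau+t)} .
\]
The last equality uses $\partial_\tau Q(\tau;X_i)=1/f_i(\tau)$. For $\tau,\sigma\in\T$,
\begin{equation}\label{eq:gbar}
1/K\le\bar g_i(\tau)\le K,\qquad \|\bar g(\tau)-1/f(\tau)\|_\infty\lesssim h^2,\qquad \|\bar g(\tau)-\bar g(\sigma)\|_\infty\lesssim|\tau-\sigma|.
\end{equation}
The middle bound is Taylor's theorem. For the last, the derivative of $(F_i')^2$ is at most $2KF_i'$ in absolute value almost everywhere. Integrating gives $|f_i^2(\tau)-f_i^2(\sigma)|\le2K|\tau-\sigma|$, so $1/f_i$ is Lipschitz on $\T_h$.

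\textbf{The grid.} Let $\T_n$ be any maximal $n^{-2/3}$-separated subset of $\T$, and let $\sigma_\tau$ be a point of $\T_n$ nearest to $\tau$. Then $|\T_n|\le n$ and $|\tau-\sigma_\tau|\le n^{-2/3}$.

\section{Technical results}\label{sec:tech}

\subsection{Probability inequalities}

We use three textbook facts. In them, $C$ is an absolute constant.

\begin{itemize}
\item[(F1)] \emph{Hoeffding and Bernstein} \citep[Chapter~2]{Ver}. Let $\xi_1,\dots,\xi_m$ be independent and centered, and let $x>0$. With probability at least $1-2e^{-x}$,
\[
\Big|\sum_i\xi_i\Big|\le
\begin{cases}
Cb\sqrt{mx}&\text{if all }\|\xi_i\|_{\psi_2}\le b,\\
Cb(\sqrt{mx}+x)&\text{if all }\|\xi_i\|_{\psi_1}\le b,\\
(2x\sum_i\E\xi_i^2)^{1/2}+bx&\text{if all }|\xi_i|\le b.
\end{cases}
\]

\item[(F2)] \emph{Symmetrization and contraction} \citep[Lemma~6.3 and Theorem~4.12]{LT}. Let $\omega_i$ be a $1$-Lipschitz function, determined by the $i$th observation, with $\omega_i(0)=0$. Let $\varsigma_i$ be independent random signs. For convex increasing $\Psi\ge0$ and bounded $\mathcal U\subset\R^p$,
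\[
\E\Psi\Big(\sup_{u\in\mathcal U}\Big|\sum_i\{\omega_i(X_i'u)-\E\omega_i(X_i'u)\}\Big|\Big)\le\E\Psi\Big(4\sup_{u\in\mathcal U}\Big|\sum_i\varsigma_iX_i'u\Big|\Big).
\]

\item[(F3)] \emph{Kolmogorov's criterion} \citep[Theorem~12.3]{Bill}. A sequence of continuous processes on $[0,1]$ with $\E|Z_n(t_1)-Z_n(t_2)|^4\lesssim|t_1-t_2|^{3/2}$ is asymptotically uniformly equicontinuous in probability.
\end{itemize}

\begin{lemma}[Submatrices of the design]\label{l:design}
W.h.p., for all $u\in\R^p$ and all $J\subset\{1,\dots,n\}$ with $|J|=m\ge1$,
\[
\frac1m\sum_{i\in J}|X_i'u|\lesssim\sqrt{\log(en/m)}\,\|u\|_2+\sqrt{L/m}\,\|u\|_1 .
\]
In particular, $\max_i|X_i'u|\lesssim\sqrt L\,\|u\|_1$.
\end{lemma}

\begin{lemma}[Lipschitz functions on an $\ell_1$-ball]\label{l:contract}
There is $C_0\ge1$, depending only on $K$, such that the following holds.
\begin{itemize}
\item[(i)] Let $R>0$, and let $\omega$ be a $1$-Lipschitz function with $\omega(0)=0$, which may depend on $(Y,X)$. With probability at least $1-n^{-2}$,
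\[
\sup_{\|u\|_1\le R}|(P_n-P)\omega(X'u)|\le C_0R\sqrt{L/n}.
\]
\item[(ii)] W.h.p., $\|u\|_2\lesssim\|X'u\|_n+\sqrt{L/n}\,\|u\|_1$ for all $u\in\R^p$.
\end{itemize}
\end{lemma}

\subsection{The penalized quantile regression problem}

Take $C_\lambda\ge4C_0$ and write $\Delta=\Delta(\tau)=\hat\theta(\tau)-\theta(\tau)$.

\begin{lemma}[Consistency and sparsity of the pilot]\label{l:pilot}
W.h.p., for all $\tau\in\T_h$:
\begin{itemize}
\item[(i)] $\|\Delta\|_2\le C_1\sqrt{s_\theta}\,\ell\lesssim\varrho$ and $\|\Delta\|_1\le C_1s_\theta\ell\lesssim\sqrt{s_\theta}\,\varrho$, where $C_1$ depends only on $K$;
\item[(ii)] $\|\hat\theta(\tau)\|_0\lesssim s_\theta\log n$;
\item[(iii)] $\|X'\Delta\|_\infty\lesssim s_\theta L/\sqrt n$, $P_n(X'\Delta)^4\lesssim\varrho^4$, and, for every vector $a$,
\[
P_na^2|X'\Delta|\lesssim\sqrt{N/n}\,\big(\|a\|_n^2+\|a\|_\infty^2\,s_\theta L/n\big).
\]
\end{itemize}
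\end{lemma}

Part (iii) and \eqref{eq:gbar} give, w.h.p.\ for all $\tau\in\T$,
\begin{equation}\label{eq:ghat}
\|\hat g(\tau)-\bar g(\sigma_\tau)\|_\infty\lesssim\frac{s_\theta L}{h\sqrt n},\qquad
\|\hat g(\tau)-1/f(\tau)\|_\infty+\|\hat g(\tau)-1/f(\sigma_\tau)\|_\infty\lesssim r .
\end{equation}

\subsection{The debiasing weights}

Let $\mathcal W=\{w:\|z-P_nwX\|_\infty\le r\}$, and let $\mathcal G$ be the set of vectors with entries in $[1/(2K),2K]$. If $\mathcal W$ is nonempty and $g\in\mathcal G$, define
\[
w(g)=\arg\min_{w\in\mathcal W}\|gw\|_n,\qquad a(g)=g\,w(g),\qquad \delta(g)=z-P_nw(g)X .
\]
Step~2 computes $\widehat w(\tau)=w(\hat g(\tau))/\sqrt n$. Since the constraints are linear, there is a Lagrange multiplier $\hat v(g)\in\R^p$ with
\begin{equation}\label{eq:kkt}
g_i^2w_i(g)=X_i'\hat v(g),\qquad \delta(g)'\hat v(g)=r\|\hat v(g)\|_1 .
\end{equation}
This is the dual representation of GW. The ideal weights are $w_i^*(\sigma)=f_i^2(\sigma)X_i'v(\sigma)$.

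\begin{lemma}[Stability and accuracy of the weights]\label{l:weights}
The following hold for all $\sigma\in\T_n$ and $g,g_1,g_2\in\mathcal G$, on an event that is determined by the design and has probability tending to one.
\begin{itemize}
\item[(i)] $\|z-P_nw^*(\sigma)X\|_\infty\lesssim\sqrt{L/n}=o(r)$. In particular, $\mathcal W$ is nonempty.
\item[(ii)] $\|a(g)\|_n\lesssim1$ and $\|a(g_1)-a(g_2)\|_n\lesssim\|g_1-g_2\|_\infty$.
\item[(iii)] If $\|g-1/f(\sigma)\|_\infty\lesssim r$, then
\[
\|w(g)-w^*(\sigma)\|_n\lesssim\eta,\qquad \|\hat v(g)-\tilde v(\sigma)\|_1\lesssim\eta^2/r,\qquad \|a(g)\|_\infty\lesssim M .
\]
\end{itemize}
\end{lemma}

By \eqref{eq:gbar} and \eqref{eq:ghat}, part (iii) applies to $\bar g(\sigma)$, and w.h.p.\ to $\hat g(\tau)$ with $\sigma=\sigma_\tau$. Put
\[
\hat a(\tau)=a(\hat g(\tau)),\quad \bar a(\sigma)=a(\bar g(\sigma)),\quad \hat t_i(\tau)=F_i(X_i'\hat\theta(\tau)),\quad Z(\sigma)=\sqrt n\,P_n\bar a(\sigma)\varphi(\sigma).
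\]
The coefficients $\bar a(\sigma)$ depend only on the design. The last lemma removes all dependence on the pilot in one step.

\begin{lemma}[Removing the pilot]\label{l:replace}
$\sup_{\tau\in\T}\big|\sqrt n\,P_n\hat a(\tau)\varphi(\hat t(\tau))-Z(\sigma_\tau)\big|\to0$ in probability.
\end{lemma}

\section{Proofs of the results in the main text}\label{sec:proofs-main}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:cqf}}]
\textbf{Expansion.} Suppressing the argument $\tau$, Step~3 reads
\[
\widehat Q-Q=z'\Delta+P_n\hat a\,\varphi(\hat t)-P_n\hat a\,(\hat t-\tau).
\]
The density is Lipschitz, so $|\hat t_i-\tau-f_iX_i'\Delta|\le K(X_i'\Delta)^2$. By the Cauchy--Schwarz inequality and Lemmas~\ref{l:pilot}(iii) and~\ref{l:weights}(ii), $\sqrt nP_n|\hat a|(X'\Delta)^2\lesssim\sqrt n\varrho^2\to0$. Since $B=\sqrt n(z-P_n\hat afX)'\Delta$, Lemma~\ref{l:replace} gives
\begin{equation}\label{eq:expansion}
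W(\tau):=\sqrt n\{\widehat Q(\tau;z)-Q(\tau;z)\}-B(\tau)=Z(\sigma_\tau)+o_P(1),\quad\text{uniformly in }\tau\in\T .
\end{equation}

\textbf{Bound on the bias.} Let $w=w(\hat g)$, $\delta=\delta(\hat g)$ and $w^*=w^*(\sigma_\tau)$. By \eqref{eq:ghat}, $\|\hat af-w\|_n=\|w(\hat gf-1)\|_n\lesssim r$. Also $\|X'\Delta\|_n\lesssim\varrho$. Hence
\begin{equation}\label{eq:bias}
B/\sqrt n=\delta'\Delta+O(r\varrho).
\end{equation}
We bound $\delta'\Delta$ in two ways. The constraint gives $|\delta'\Delta|\le r\|\Delta\|_1\lesssim r\sqrt{s_\theta}\,\varrho$. Lemma~\ref{l:weights} gives
\[
|\delta'\Delta|\le\|z-P_nw^*X\|_\infty\|\Delta\|_1+\|w-w^*\|_n\|X'\Delta\|_n\lesssim\varrho^2+\eta\varrho\lesssim\eta\varrho .
\]
Thus $|B|\lesssim\sqrt n\varrho\min\{r\sqrt{s_\theta},\eta\}\asymp b_n$.

\textbf{Equicontinuity.} Condition on a design in the event of Lemma~\ref{l:weights}, and take distinct $\sigma_1,\sigma_2\in\T_n$. Then $Z(\sigma_1)-Z(\sigma_2)$ is a sum of independent centered terms. Each is bounded by some $b\lesssim M/\sqrt n\le n^{-1/6}$. By Lemma~\ref{l:weights}(ii) and \eqref{eq:gbar}, the variance of the sum is
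\[
V\le2\|\bar a(\sigma_1)-\bar a(\sigma_2)\|_n^2+2\|\bar a(\sigma_2)\|_n^2\,|\sigma_1-\sigma_2|\lesssim|\sigma_1-\sigma_2| .
\]
Its fourth moment is at most $3V^2+b^2V\lesssim|\sigma_1-\sigma_2|^{3/2}$, because $|\sigma_1-\sigma_2|\ge n^{-2/3}$. Extend $Z$ to $[0,1]$, linearly between grid points and as a constant beyond the extreme ones. This multiplies its H\"older constant in $L^4$ by at most three. By (F3) and \eqref{eq:expansion}, $W$ is asymptotically uniformly equicontinuous in probability on $\T$.

\textbf{A single quantile level.} Fix $\tau\in\T$. The process $W$ does not depend on the grid, so we may choose a grid containing $\tau$. By Lemma~\ref{l:weights} and \eqref{eq:gbar}, $\|\bar a(\tau)-f(\tau)X'v(\tau)\|_n\lesssim\eta\to0$. Chebyshev's inequality, conditional on the design, turns \eqref{eq:expansion} into
\begin{equation}\label{eq:linear}
W_d(\tau)=\frac1{\sqrt n}\sum_{i=1}^n\one\{D_i=d\}f_d(\tau;X_i)X_i'v_d(\tau)\,\varphi_i(\tau)+o_P(1).
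\end{equation}

\textbf{Conclusion.} Equicontinuity and \eqref{eq:linear} survive multiplication by a bounded scalar, so they hold for the original $z$. The summands in \eqref{eq:linear} are i.i.d.\ and centered. They have bounded fourth moments, since $\|X'v\|_{\psi_2}\lesssim1$ (see \eqref{eq:vfacts} below). Their covariances tend to $H_d$ within a group and are zero between groups. Lyapunov's theorem and the Cram\'er--Wold device give the joint finite-dimensional limits. Together with equicontinuity, this proves (i) \citep[Theorem~18.14]{vdV}.

Part (ii) follows when $b_n\to0$. Finally, \eqref{eq:rates} gives $sL=o(n^{1/3}h)$, so
\[
b_n\lesssim rs_\theta\sqrt L\lesssim\frac{(sL)^2}{h\sqrt n}+h^2sL=o\big(n^{1/6}h+n^{1/3}h^3\big).
\]
This tends to zero if $h=O(n^{-1/6})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:hqte}}]
The joint convergence in Theorem~\ref{t:cqf}(ii) gives the limit $\mathbb G_1-\mathbb G_0$, which has the same law as $\mathbb G_1+\mathbb G_0$.
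\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:bias}}]
We may take $s_v=s_\theta$ and $\tilde v=v$. Let $d=1$, $\tau=1/2$, $f=(2\pi)^{-1/2}$ and $u^*=-(2\ell/f)\one_S$. All claims below hold w.h.p., and $C$ denotes absolute constants.

\textbf{Shrinkage of the pilot.} By Lemma~\ref{l:pilot}(i), both $u=\Delta$ and $u=u^*$ satisfy $\|u\|_1\le Cs_\theta\ell<1$ and $\|u\|_2\lesssim\varrho$. Let $\Gamma(u)$ be the increase in the objective \eqref{eq:pilot} from $\theta$ to $\theta+u$, divided by $n$. Its penalty part is $\ell(\one_S'u+\|u_{S^c}\|_1)$. By \eqref{eq:quadratic} below, its loss part has mean $f\|u\|_2^2/4+O(\varrho^3)$. Completing the square and using Lemma~\ref{l:contract}(i), we get for these two vectors
\[
\Big|\Gamma(u)-\Big(\frac f4\|u-u^*\|_2^2+\ell\|u_{S^c}\|_1-\frac{s_\theta\ell^2}f\Big)\Big|\le\frac{Cs_\theta\ell^2}{C_\lambda}.
\]
Since $\Gamma(\Delta)\le\Gamma(u^*)$, it follows that $\|\Delta-u^*\|_2^2+\ell\|\Delta_{S^c}\|_1\le Cs_\theta\ell^2/C_\lambda$. For large $C_\lambda$, therefore,
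\[
\|\Delta-u^*\|_1\le\sqrt{s_\theta}\,\|\Delta-u^*\|_2+\|\Delta_{S^c}\|_1\le s_\theta\ell/f .
\]

\textbf{Imbalance of the weights.} Lemma~\ref{l:weights}(iii) gives $\|\hat v-v\|_1\lesssim rs_\theta$, and $v_j=4\pi/\sqrt{s_\theta}$ on $S$. So $\hat v_j>0$ for all but $O(rs_\theta^{3/2})=o(s_\theta)$ indices $j\in S$. By \eqref{eq:kkt} and $\|\delta\|_\infty\le r$, we have $\delta_j=r$ whenever $\hat v_j>0$. Hence $\delta'\one_S=(1-o(1))rs_\theta$.

\textbf{Conclusion.} The two steps give
\[
\delta'\Delta\le\delta'u^*+r\|\Delta-u^*\|_1\le-(1-o(1))\,rs_\theta\ell/f .
\]
The error term in \eqref{eq:bias} is of smaller order, because $s_\theta\to\infty$. Thus $B_1\le-cb_n$. For $d=0$ the sign of $u^*$ is reversed, and $B_0\ge cb_n$. If $b_n$ stays away from zero along a subsequence, Theorem~\ref{t:cqf}(i) shows that the probability of a negative estimation error does not tend to $1/2$, for any of $\widehat Q_0$, $\widehat Q_1$ and $\widehat\alpha$. This rules out the centered normal limits.
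\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:factor}}]
Conditions~\ref{c:first}--\ref{c:ident} hold. The proofs of \eqref{eq:linear} and of the bound on $B$ use the vectors $v$ and $\tilde v$ only through \eqref{eq:vfacts} below. Here $A=(I+\mu\mu')/(4\pi)$, and \eqref{eq:vfacts} holds with $\epsilon=0$ and $s_v=1$ if we replace both vectors by $v^\circ=2\pi e_2$. Indeed, $Av^\circ=(e_2+\mu)/2$, so $\|Av^\circ-z\|_\infty\le n^{-1/2}$. As $h=n^{-1/6}$, the bias vanishes, and the limit is centered normal with variance $(v^\circ)'Av^\circ/4=\pi/2$.
\end{proof}

\section{Proofs of the technical results}\label{sec:proofs-tech}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:design}}]
Fix $m$, and put
\[
k=\min\{p,\lceil m\log(en/m)/L\rceil\}\le\lceil n/L\rceil,\qquad x=m\log(en/m)+kL .
\]
Consider the vectors $G=m^{-1}\sum_{i\in J}\pm X_i$ with $|J|=m$. There are at most $(2en/m)^m$ of them. For each set of $k$ coordinates, take a $1/2$-net of its unit sphere with at most $5^k$ points. There are at most $e^{2x}$ pairs of a vector $G$ and a net point $y$. For each pair $|\E G'y|\le K$, and by (F1), $G'y\lesssim\sqrt{x/m}$ except with probability $2e^{-4x}$. Since $x\ge\log n$, we can take a union bound over all pairs and all $m$.

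A norm is at most twice the maximum over a $1/2$-net. So w.h.p.\ the $k$ largest coordinates of every $G$ have Euclidean norm
\[
\lesssim\sqrt{x/m}\lesssim\sqrt{\log(en/m)}+\sqrt{L/m}.
\]
If $k<p$, then $x\le2kL$, and every remaining coordinate is $\lesssim\sqrt{x/(mk)}\lesssim\sqrt{L/m}$ in absolute value. Split $G'u$ over these two sets of coordinates, use $\|u\|_2\le\|u\|_1$, and choose the signs in $G$ to be those of $X_i'u$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:contract}}]
\textbf{Part (i).} Call the supremum $T$. By (F2) and Condition~\ref{c:subg}, for $t>0$,
\[
\E e^{tT}\le\E\exp\Big(4tR\Big\|\frac1n\sum_i\varsigma_iX_i\Big\|_\infty\Big)\le2p\exp(Ct^2R^2/n),
\]
where $C$ depends only on $K$. Apply Markov's inequality with $t=\sqrt{nL}/R$.

\textbf{Part (ii).} We may assume $\sqrt{L/n}\,\|u\|_1\le\|u\|_2$. Then \eqref{eq:moments} and H\"older's inequality give
\[
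\|u\|_2^2\lesssim P(X'u)^2\le(P|X'u|)^{2/3}\{P(X'u)^4\}^{1/3}\lesssim(P|X'u|)^{2/3}\|u\|_2^{4/3},
\]
so $\|u\|_2\lesssim P|X'u|$. Part (i) with $\omega=|\cdot|$ and $R=1$ gives, by homogeneity, $P|X'u|\le\|X'u\|_n+C_0\sqrt{L/n}\,\|u\|_1$ for all $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:pilot}}]
Take a $1/n$-net of $\T_h$ with at most $n+1$ points. For $\sigma$ in this net let
\[
\omega_\sigma(t)=\rho_\sigma(Y-X'\theta(\sigma)-t)-\rho_\sigma(Y-X'\theta(\sigma)).
\]
Since the density is Lipschitz,
\begin{equation}\label{eq:quadratic}
P\omega_\sigma(X'u)=P\int_0^{X'u}\{F(X'\theta(\sigma)+t)-\sigma\}\,dt=\tfrac12Pf(\sigma)(X'u)^2+O(P|X'u|^3).
\end{equation}
Put $c=1/(4K^4)$ and $R=8s_\theta\ell/c$, and note that $R\to0$. By \eqref{eq:moments}, the quadratic term is at least $2c\|u\|_2^2$. For $\|u\|_1\le R$, the cubic term is $\lesssim\|u\|_2^3+(\ell R)^3=o(\|u\|_2^2+\ell R)$.

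Apply Lemma~\ref{l:contract}(i) to $\omega_\sigma$ and to $t\mapsto\varphi(\sigma)t$, and apply (F1) to the indicators of $|U_i-\sigma|\le K\varrho$. Since $C_0\sqrt{L/n}\le\ell/4$, w.h.p.\ every $\sigma$ in the net satisfies
\begin{gather}
P_n\omega_\sigma(X'u)\ge c\|u\|_2^2-\ell R/3\quad\text{for all }\|u\|_1\le R,\label{eq:lower}\\
\|P_n\varphi(\sigma)X\|_\infty\le\ell/4,\qquad P_n\one\{|U-\sigma|\le K\varrho\}\lesssim\varrho .\label{eq:score}
\end{gather}
Now fix $\tau\in\T_h$ and a net point $\sigma$ within $1/n$ of it. By Lemma~\ref{l:design}, $|\tau-\sigma|\,\|P_nX\|_\infty\lesssim\sqrt L/n=o(\ell)$.

\textbf{Part (i).} We have $\rho_\tau(y)=\rho_\sigma(y)+(\tau-\sigma)y$. So $\hat u=\hat\theta(\tau)-\theta(\sigma)$ minimizes the convex function
\[
\Gamma(u)=P_n\omega_\sigma(X'u)-(\tau-\sigma)P_nX'u+\ell\big(\|\theta(\sigma)+u\|_1-\|\theta(\sigma)\|_1\big).
\]
For $\|u\|_1\le R$, \eqref{eq:lower} and the sparsity of $\theta(\sigma)$ give
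\[
\Gamma(u)\ge c\|u\|_2^2-\frac{\ell R}2+\ell\|u\|_1-2\ell\sqrt{s_\theta}\,\|u\|_2\ge\frac c2\|u\|_2^2+\ell\Big(\|u\|_1-\frac{3R}4\Big).
\]
Thus $\Gamma>0$ on the sphere $\|u\|_1=R$, while $\Gamma(0)=0$. By convexity $\|\hat u\|_1<R$, and then $\Gamma(\hat u)\le0$ yields $\|\hat u\|_2^2\le3\ell R/(2c)$. The vector $\Delta-\hat u$ has at most $2s_\theta$ nonzero entries and Euclidean norm at most $K/n$. This proves (i).

\textbf{Part (ii).} The optimality conditions for \eqref{eq:pilot} say that $P_n(\tau-I)X=\ell\zeta$, where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\hat\theta(\tau)$ and
\[
\one\{Y_i<X_i'\hat\theta(\tau)\}\le I_i\le\one\{Y_i\le X_i'\hat\theta(\tau)\}.
\]
Put $q_i=I_i-\one\{Y_i\le X_i'\theta(\sigma)\}\in[-1,1]$. By \eqref{eq:score},
\begin{equation}\label{eq:flip}
\|P_nqX+\ell\zeta\|_\infty=\|P_n\varphi(\sigma)X+(\tau-\sigma)P_nX\|_\infty\le\ell/2 .
\end{equation}

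We first multiply by $\hat u$ to show that $q$ is small. If $q_i\ne0$, then $Y_i$ lies between $X_i'\theta(\sigma)$ and $X_i'\hat\theta(\tau)$. In that case $q_iX_i'\hat u\ge0$ and $|U_i-\sigma|\le K|X_i'\hat u|$. Hence
\[
P_n|q||X'\hat u|=\hat u'P_nqX\le\tfrac32\ell R\lesssim\varrho^2 .
\]
Splitting according to whether $|X_i'\hat u|\le\varrho$, and using \eqref{eq:score}, we get
\[
P_n|q|\le P_n\one\{|U-\sigma|\le K\varrho\}+\varrho^{-1}P_n|q||X'\hat u|\lesssim\varrho .
\]
So $\sum_i|q_i|\le m$ for an integer $m\asymp n\varrho=o(n)$.

Next multiply by $y=\operatorname{sign}\hat\theta(\tau)$, and let $k=\|\hat\theta(\tau)\|_0$. Then $y'\zeta=\|y\|_1=\|y\|_2^2=k$. By \eqref{eq:flip}, the bound $|q_i|\le1$ and Lemma~\ref{l:design},
\[
\frac{\lambda k}2\le\sum_{i:D_i=d}|q_i||X_i'y|\le\max_{|J|=m}\sum_{i\in J}|X_i'y|\lesssim m\sqrt{k\log n}+k\sqrt{mL}.
\]
Since $\sqrt{mL}=o(\lambda)$, we conclude that $k\lesssim m^2\log n/\lambda^2\lesssim s_\theta\log n$.

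\textbf{Part (iii).} By (i) and Lemma~\ref{l:design}, the average of the $m$ largest values of $|X_i'\Delta|$ is
\[
\lesssim\varrho\big\{\sqrt{\log(en/m)}+\sqrt{s_\theta L/m}\big\}.
\]
The $m$th largest value obeys the same bound. Taking $m=1$ gives the first claim. Summing fourth powers over $m$ gives $P_n(X'\Delta)^4\lesssim\varrho^4\{1+(s_\theta L)^2/n\}\lesssim\varrho^4$. For the third claim take $m=\lceil s_\theta L\rceil$. The $m$ largest values have average $\lesssim\varrho\sqrt{\log n}=\sqrt{N/n}$, and on these indices we bound $a_i^2$ by $\|a\|_\infty^2$. Every other value is itself $\lesssim\sqrt{N/n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:weights}}]
We use only the following properties of $v=v(\sigma)$ and $\tilde v=\tilde v(\sigma)$:
\begin{equation}\label{eq:vfacts}
\begin{gathered}
\|Av-z\|_\infty\lesssim\sqrt{L/n},\qquad \|\tilde v\|_0\le s_v,\\
\|X'(v-\tilde v)\|_{\psi_2}\lesssim\epsilon,\qquad \|\tilde v\|_2+\|X'v\|_{\psi_2}\lesssim1 .
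\end{gathered}
\end{equation}
The first three are immediate. For the last, $\|v\|_2\le K$, and $\|v-\tilde v\|_2\lesssim\epsilon$ by \eqref{eq:moments}. So $\|\tilde v\|_2\lesssim1$, and Condition~\ref{c:subg} applies to the sparse vector $\tilde v$.

\textbf{Part (i).} We have $Pw^*X=Av$, and a product of two sub-Gaussian variables is sub-exponential. Apply (F1) with a union bound over the $p$ coordinates and over $\T_n$. W.h.p., for all $\sigma\in\T_n$,
\begin{equation}\label{eq:oracle}
\|z-P_nw^*X\|_\infty\lesssim\sqrt{L/n},\qquad \|X'v\|_n\lesssim1,\qquad \|X'(v-\tilde v)\|_n\lesssim\epsilon .
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:oracle} and the events of Lemmas~\ref{l:design} and~\ref{l:contract}(ii).

\textbf{Part (ii).} Since $w^*\in\mathcal W$, we have $\|a(g)\|_n\le\|gw^*\|_n\lesssim1$. Let $w_j=w(g_j)$. Both are minimizers over the same convex set, so
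\[
P_ng_1^2w_1(w_2-w_1)\ge0,\qquad P_ng_2^2w_2(w_1-w_2)\ge0 .
\]
Adding these gives $P_ng_1^2(w_1-w_2)^2\le P_n(g_2^2-g_1^2)w_2(w_1-w_2)$. By the Cauchy--Schwarz inequality, $\|w_1-w_2\|_n\lesssim\|g_1-g_2\|_\infty$. The same bound follows for $g_1w_1-g_2w_2$.

\textbf{Part (iii).} Let $w=w(g)$ and $\xi=\hat v(g)-\tilde v$. By \eqref{eq:kkt} and \eqref{eq:oracle},
\begin{equation}\label{eq:wdiff}
\|w-w^*-g^{-2}X'\xi\|_n=\|g^{-2}X'(\tilde v-v)+(g^{-2}-f^2)X'v\|_n\lesssim\epsilon+r\le\eta .
\end{equation}
By (i), \eqref{eq:kkt} and the sparsity of $\tilde v$,
\begin{align*}
P_n(w-w^*)X'\xi&=(z-P_nw^*X)'\xi-\delta(g)'\xi\\
&\le\tfrac r2\|\xi\|_1+r\|\tilde v\|_1-r\|\hat v(g)\|_1\le2r\sqrt{s_v}\,\|\xi\|_2-\tfrac r2\|\xi\|_1 .
\end{align*}
Use \eqref{eq:wdiff} on the left and Lemma~\ref{l:contract}(ii) on the right. The extra multiple of $\|\xi\|_1$ is absorbed because $s_vL/n\to0$. We obtain
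\[
\|X'\xi\|_n^2+r\|\xi\|_1\lesssim\eta\|X'\xi\|_n .
\]
Hence $\|X'\xi\|_n\lesssim\eta$ and $\|\xi\|_1\lesssim\eta^2/r$, and \eqref{eq:wdiff} gives $\|w-w^*\|_n\lesssim\eta$. Finally, $a(g)=g^{-1}X'\hat v(g)$. So by Lemma~\ref{l:design} and \eqref{eq:small},
\[
\|a(g)\|_\infty\lesssim\sqrt L\,\|\hat v(g)\|_1\lesssim\sqrt L\,(\sqrt{s_v}+\eta^2/r)\lesssim M .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:replace}}]
\textbf{A finite set.} Let $\mathcal N$ be the set of triples $(\sigma,\theta^\circ,\beta^\circ)$ such that
\begin{itemize}
\item $\sigma\in\T_n$, and $\theta^\circ,\beta^\circ\in n^{-3}\mathbb Z^p$ each have at most $Cs_\theta\log n$ nonzero entries;
\item $\|\theta^\circ-\theta(\sigma)\|_\infty\le1$ and $\|\beta^\circ-\beta(\sigma)\|_\infty\le1$.
\end{itemize}
This set is deterministic. Counting supports and then entries gives $\log|\mathcal N|\lesssim N$.

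Given $\tau$, take $\sigma=\sigma_\tau$, and round $\hat\theta(\tau)$ and $\hat\beta(\tau)$ to the nearest lattice points. Lemma~\ref{l:pilot} bounds the sparsity of these vectors and gives
\[
\|\hat\theta(\tau)-\theta(\sigma)\|_2+\|\hat\beta(\tau)-\beta(\sigma)\|_2\lesssim\varrho/h\to0 .
\]
So, for a large constant $C$, w.h.p.\ the rounded triple lies in $\mathcal N$ for every $\tau$.

\textbf{The union bound.} Condition on a design in the event of Lemma~\ref{l:weights}. For each triple in $\mathcal N$ such that $g=X'\beta^\circ$ lies in $\mathcal G$, put $a=a(g)$, $\bar a=\bar a(\sigma)$ and $t_i=F_i(X_i'\theta^\circ)$. These are now nonrandom. The variables
\[
a_i\varphi_i(t_i)-\bar a_i\varphi_i(\sigma)=(a_i-\bar a_i)\varphi_i(t_i)+\bar a_i\{\varphi_i(t_i)-\varphi_i(\sigma)\}
\]
are independent and centered. Apply the bounded case of (F1) to them, and to the centered indicators of $|U_i-t_i|\le n^{-2}$, with $x=\log|\mathcal N|+N$. W.h.p., all these triples satisfy
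\begin{gather}
|\sqrt nP_na\varphi(t)-Z(\sigma)|\lesssim\sqrt{NV}+\frac{N(\|a\|_\infty+\|\bar a\|_\infty)}{\sqrt n},\label{eq:bernstein}\\
\#\{i:D_i=d,\ |U_i-t_i|\le n^{-2}\}\lesssim N,\label{eq:ties}
\end{gather}
where $V=\|a-\bar a\|_n^2+P_n\bar a^2|t-\sigma|$.

\textbf{Evaluation at the rounded triple.} By Lemma~\ref{l:design}, rounding changes $X_i'\hat\theta(\tau)$ and $X_i'\hat\beta(\tau)$ by $O(Nn^{-3})=o(n^{-2})$. So $g$ satisfies the bounds \eqref{eq:ghat}, and Lemma~\ref{l:weights} gives
\[
\|a\|_\infty+\|\bar a\|_\infty\lesssim M,\qquad \|a-\bar a\|_n\lesssim N/(h\sqrt n).
\]
Also $|t_i-\sigma|\lesssim|X_i'\Delta(\tau)|+n^{-2/3}$. Since $M^2s_\theta L=(sL)^2\le n$, Lemma~\ref{l:pilot}(iii) gives $P_n\bar a^2|t-\sigma|\lesssim\sqrt{N/n}$. The right side of \eqref{eq:bernstein} is therefore
\[
\lesssim\Big(\frac{N^3}{nh^2}\Big)^{1/2}+\Big(\frac{N^3}n\Big)^{1/4}+\frac{MN}{\sqrt n},
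\]
which tends to zero by \eqref{eq:small}.

\textbf{Conclusion.} It remains to undo the rounding. We have $\|\hat t-t\|_\infty\le n^{-2}$, and $\|\hat a-a\|_n\le n^{-2}$ by Lemma~\ref{l:weights}(ii). In particular, $|\varphi_i(\hat t_i)-\varphi_i(t_i)|\le n^{-2}+\one\{|U_i-t_i|\le n^{-2}\}$. By \eqref{eq:ties},
\[
\sqrt n\,|P_n\hat a\varphi(\hat t)-P_na\varphi(t)|\le\sqrt n\,\|\hat a-a\|_n+\sqrt n\,\|a\|_\infty P_n|\varphi(\hat t)-\varphi(t)|\lesssim\frac{MN}{\sqrt n}\to0 .
\]
All these bounds are uniform in $\tau\in\T$.
\end{proof}

\end{document}
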